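# Loopy belief propagation gives the correct means only in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weiss and Freeman proved that belief propagation computes the exact posterior means in Gaussian graphical models of arbitrary topology, and they suggested that results of this kind may hold in a larger class of networks. We prove the converse of their theorem. Consider a connected pairwise network of continuous or discrete variables observed in Gaussian noise. Under mild regularity assumptions, the means are correct for all observed values and noise levels if and only if the network is a tree or the model is Gaussian. A single non-Gaussian term, even one far from every loop, destroys exactness. No other algorithm that sees only the unwrapped tree can be exact on such a network and on its double covers.

For a family of attractive models we also find the sign of the error, on every graph and at every noise level. Belief propagation overestimates every mean when the priors have lighter tails than a Gaussian, and it underestimates every mean when they have heavier tails.

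&nbsp;

Belief propagation is exact on trees. On graphs with loops it solves a different problem, namely inference on an unwrapped tree that contains many replicas of each variable [22]. Weiss and Freeman [23] showed that for Gaussian variables this substitution changes the variances but leaves the means untouched. Rusmevichientong and Van Roy [20] found the same for the turbo decoding graph. Weiss and Freeman studied Gaussians in order to understand loopy networks in general, so it matters whether the correct means are a property of the algorithm or a property of the Gaussian distribution.

Later work has clarified several neighboring questions:

- Convergence is known for walk-summable Gaussian models [15] and, for max-product, for a class of convex problems [16]. Graph covers explain the role of walk-summability [19].
- The error of belief propagation can be expanded in loops [3] or in cavity correlations [17]. These expansions do not identify the models in which the error vanishes. Exactness for discrete models is also studied in [25], and approximate Gaussianity of the beliefs in [24].
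- In attractive binary models the error has a sign. The Bethe approximation underestimates the partition function [18] and, in nonnegative fields, overestimates the magnetization [12]. Liu, Panis and Slade [14] compared the Ising model on a torus with its unwrapping, and Watanabe [21] proved that magnetization increases under every finite cover.

In this paper we determine which pairwise models have correct means. The answer is that the two known cases, trees and Gaussians, are the only ones. The graph is arbitrary, the interactions may be strong and of either sign, and the potentials need not be smooth, symmetric or log-concave. To our knowledge no such converse was known. The proof reduces the problem to a characterization of the Gaussian law, in the tradition of [4, 10]. We then show that, among attractive continuous models, the Gaussian is a point at which the error changes sign.

## 1 Belief propagation with noisy observations

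Let $G$ be a finite, connected, simple graph. Each node $i$ carries a variable $x_i\in X_i$. A *continuous* node has $X_i=\mathbb R$ with Lebesgue measure. A *discrete* node has a finite set $X_i\subset\mathbb R$ of at least two points, with counting measure. An *observation* $(y,t)$ consists of a value $y_i\in\mathbb R$ and a noise variance $t_i>0$ at each node. The posterior is

$$P(x)\propto\prod_{(i,j)}\psi_{ij}(x_i,x_j)\prod_i\psi_i(x_i)\,e^{-(x_i-y_i)^2/2t_i},\tag{1}$$

and $\mu_i$ denotes the mean of $x_i$. The model is *Gaussian* if all nodes are continuous and $\log(\prod\psi_{ij}\prod\psi_i)$ is a polynomial of degree at most two.

Let $j$ be a continuous node. We call the edge $(j,k)$ *sensitive* at $z\in\mathbb R$ if $\partial\log\psi_{jk}/\partial x_j$ exists at $(z,x_k)$ for almost every $x_k$ and is not almost everywhere constant in $x_k$. In sections 1 and 2 we assume:

- **(A1)** The potentials are Lipschitz and take values in $(0,1]$.
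- **(A2)** No $\psi_{ij}$ is a function of $x_i$ times a function of $x_j$.
- **(A3)** Any two edges at a continuous node are sensitive at some common point.

Assumption (A2) only says that the edges are real, since an edge that violates it can be deleted. Given (A2), a real-analytic edge potential is sensitive at almost every point. A potential $f(x_i-x_j)$ between continuous nodes is sensitive at every point. So (A3) is automatic for both kinds. Section 4.2 relaxes the boundedness in (A1).

### 1.1 The update rules

Let $\theta_i$ be the probability measure proportional to $\psi_i(x_i)e^{-(x_i-y_i)^2/2t_i}dx_i$. We call it the *local evidence*. Belief propagation starts from $m_{ij}=1$ and updates all messages in parallel by

$$\nu_{ij}\propto\theta_i\prod_{k\in N(i)\setminus j}m_{ki},\qquad m_{ij}(x_j)\leftarrow\int\psi_{ij}(x_i,x_j)\,\nu_{ij}(dx_i),\tag{2}$$

where $\nu_{ij}$ is normalized to be a probability measure. The belief at node $i$ is proportional to $\theta_i\prod_{k\in N(i)}m_{ki}$, and $\tilde\mu_i$ denotes its mean. We say that the algorithm *converges* if the messages tend to a fixed point of (2). After $R$ iterations the belief is the exact marginal at the root of the unwrapped tree of depth $R$ [22, 23].

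### 1.2 Double covers and local algorithms

A *double cover* of $G$ has two copies $i,i'$ of each node. Each edge $(i,j)$ is replaced either by $(i,j),(i',j')$ or, if it is *crossed*, by $(i,j'),(i',j)$. Potentials and observations are copied. By symmetry $x_i$ and $x_{i'}$ have the same mean.

We call an algorithm *local* if its output at a node depends only on the infinite unwrapped tree rooted there. This allows deterministic message passing with messages of any size, as long as the nodes have no identifiers and no other knowledge of the loops. A network and its double covers have the same unwrapped trees, so a local algorithm gives the same answers on all of them [1].

## 2 When are the means correct?

Our main result is the following.

**Claim 1:** Under (A1)–(A3) the following are equivalent.

(a) For every observation at which belief propagation converges, the means are correct.

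(b) For every observation, every fixed point of belief propagation has the correct means.

(c) For every observation, every double cover has the same means as $G$.

(d) $G$ is a tree or the model is Gaussian.

If (d) fails, then belief propagation converges to incorrect means on a nonempty open set of observations. There is also a double cover whose means differ from those of $G$ for almost every observation. At each such observation, every local algorithm is wrong on $G$ or on this cover.

The idea is to use precise observations to cut the network down to a single loop, and then to weaken that loop at one node. The error caused by a weak loop can be computed on a tree.

We call $(T,j)$ a *cut loop* if the node set $T$ induces a tree in $G$, and $j\notin T$ has exactly two neighbors in $T$. We number these neighbors 1 and 2. Given a configuration $z$, let $Q$ be the posterior of $x_T$ conditioned on $x_k=z_k$ for all $k\notin T$. It depends on the observation only through its restriction to $T$.

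**Claim 2:** For each cut loop there are a configuration $z$, a value $y_j$, a nonempty open set $\Omega$ of observations on $T$, a positive scale $\epsilon(t_j)$, and bounded functions $f_1,f_2$ with the following properties. Neither of

$$F_1=\frac{f_1(x_1)}{\psi_{j1}(z_j,x_1)},\qquad F_2=\frac{f_2(x_2)}{\psi_{j2}(z_j,x_2)}$$

is almost everywhere constant. Take an observation in $\Omega$ and set $y_k=z_k$ for $k\notin T\cup\{j\}$. Belief propagation converges when the noise variances outside $T$ are small enough, and for every $i\in T$,

$$\lim_{t_j\to0}\ \frac1{\epsilon}\ \lim_{t_k\to0,\ k\notin T\cup\{j\}}(\mu_i-\tilde\mu_i)=t_i\frac{\partial}{\partial y_i}\mathrm{Cov}_Q(F_1,F_2).\tag{3}$$

The same formula holds with $\tilde\mu_i$ replaced by the mean in the double cover whose only crossed edge is $(j,2)$.

So correct means force a certain posterior covariance to be independent of the observed values. The next claim shows that only Gaussians allow this. To state it, we let a node carry several single-node potentials. A *score* of such a potential $\psi$ is a function $f/\psi$ that is not almost everywhere constant, where $f$ is a bounded measurable function of the same variable.

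**Claim 3:** Let $Q$ be a model of the form (1) on a tree, satisfying (A1) and (A2). Let $F_1,F_2$ be scores of two different single-node potentials. If $\nabla_y\mathrm{Cov}_Q(F_1,F_2)=0$ on a nonempty open set of observations $(y,t)$, then $Q$ is Gaussian.

### 2.1 Belief propagation at low noise

**Low noise lemma:** For each configuration $z$ there is a $\delta>0$ with the following property. Suppose that the $\theta_i$ are any probability measures with

$$\int\min(1,|x_i-z_i|)\,\theta_i(dx_i)<\delta.\tag{4}$$

Then the iteration (2) converges uniformly. Its limit depends continuously on the $\theta_i$, under weak convergence.

**Proof:** Let $n$ be the number of nodes, let $L\ge1$ be a Lipschitz constant for the potentials, and let $c=\frac12\min\psi_{ij}(z_i,z_j)$. Let $\mathcal M$ consist of the families of $L$-Lipschitz messages with values in $[0,1]$ and with $m_{ki}(z_i)\ge c$. This set is complete in the supremum norm and contains the initial messages.

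For a family in $\mathcal M$, put $g=\prod_{k\in N(i)\setminus j}m_{ki}$. Then $\int g\,d\theta_i\ge c^n-nL\delta\ge c^n/2$ if $\delta$ is small. The updated message is

$$\psi_{ij}(z_i,x_j)+\frac{\int[\psi_{ij}(x_i,x_j)-\psi_{ij}(z_i,x_j)]\,g(x_i)\,\theta_i(dx_i)}{\int g\,d\theta_i}.$$

The numerator is linear in $g$ and has absolute value at most $L\delta\|g\|_\infty$. Hence the fraction is $O(\delta)$, and it is $O(\delta)$-Lipschitz as a function of the incoming messages. For small $\delta$ the update therefore maps $\mathcal M$ into itself and contracts by a factor $1/2$, uniformly in $\theta$.

The functions $x_i\mapsto\psi_{ij}(x_i,x_j)g(x_i)$ are uniformly bounded and uniformly Lipschitz. So the update is continuous in $\theta$, and hence so is its fixed point. □

Condition (4) defines an open set of pairs $(y_i,t_i)$. It holds when $y_i=z_i$ and $t_i$ is small, since $\theta_i$ then tends to the point mass at $z_i$.

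### 2.2 Proof of claim 2

Choose $z_k$ arbitrarily for $k\ne j$. We choose $z_j$ and $y_j$ below, in such a way that $\theta_j$ tends to the point mass at $z_j$. Let $\Omega$ be the set on which (4) holds at all nodes of $T$. Convergence then follows from the low noise lemma.

The same lemma shows that the inner limit in (3) is obtained by replacing $\theta_k$ with a point mass for each $k\notin T\cup\{j\}$. This also holds for the true means on $G$ and on the cover, since the potentials are bounded and continuous. Each such node now sends the messages $\psi_{ki}(z_k,\cdot)$.

Let $W(dx_T)$ be the product of the local evidence in $T$, the edge potentials within $T$, and these messages into $T$. Let $\nu$ be the normalized product of $\theta_j$ and these messages into $j$. The true posterior of $x_T$ is proportional to $WM$, where

$$M(x_1,x_2)=\int\psi_{j1}(x_j,x_1)\,\psi_{j2}(x_j,x_2)\,\nu(dx_j).$$

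Write $p_a^0=\psi_{ja}(z_j,\cdot)$ for $a=1,2$, so that $Q\propto Wp_1^0p_2^0$.

**Weak link lemma:** We can choose $z_j,y_j,f_1,f_2$ so that $F_1,F_2$ are not almost everywhere constant and

$$M\propto p_1(x_1)p_2(x_2)+\epsilon\,\Gamma(x_1,x_2).\tag{5}$$

Here, as $t_j\to0$, we have $\epsilon\to0$, $p_a\to p_a^0$ uniformly, and $\Gamma\to f_1(x_1)f_2(x_2)$ boundedly and almost everywhere.

**Proof:** Suppose first that $j$ is continuous. Let $y_j=z_j$ be a point at which both edges are sensitive, and let $f_a=\partial_{x_j}\psi_{ja}(z_j,\cdot)$. Equation (5) holds with

$$\epsilon=t_j,\qquad p_a=\int\psi_{ja}\,d\nu,\qquad \Gamma=\mathrm{Cov}_\nu(\psi_{j1},\psi_{j2})/t_j.$$

Under $\nu$, the density of $\xi=(x_j-z_j)/\sqrt{t_j}$ tends to the standard normal density and is bounded by a constant multiple of it. The quotient $(\psi_{ja}(x_j,x_a)-p_a^0(x_a))/\sqrt{t_j}$ is bounded by $L|\xi|$, and it tends to $\xi f_a(x_a)$ for almost every $x_a$. Dominated convergence gives the result.

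Now suppose that $j$ is discrete, with values $\xi_0<\xi_1<\cdots$. Take $z_j=\xi_0$ and $y_j\le\xi_0$. Write

$$\psi_{ja}(\xi_k,\cdot)=c_{ak}\,(p_a^0+f_{ak}),$$

where $c_{ak}>0$ is chosen so that $f_{ak}(z_a)=0$. Then $f_{a0}=0$, and $f_{ak}/p_a^0$ is continuous and nonconstant whenever $f_{ak}\neq0$. Let $w_k$ be probabilities proportional to $c_{1k}c_{2k}\nu(\xi_k)$, and put $p_a=p_a^0+\sum_kw_kf_{ak}$. Then

$$M\propto p_1p_2+\sum_kw_kf_{1k}f_{2k}-\sum_{k,l}w_kw_lf_{1k}f_{2l}.\tag{6}$$

Put $d_k=\xi_k-\xi_0$. The weight $w_k$ is asymptotic to a positive constant times $e^{-E_k/t_j}$, where $E_k=d_k^2/2+d_k(\xi_0-y_j)$ increases strictly with $k$.

By (A2) there are least indices $k,l\ge1$ with $f_{1k}\ne0$ and $f_{2l}\ne0$. The second sum in (6) has a unique dominant term, with exponent $E_k+E_l$. The first sum either vanishes or has a unique dominant term, with exponent $E_r$, say. We cannot have both $d_r=d_k+d_l$ and $d_r^2=d_k^2+d_l^2$. So we can choose $y_j$ with $E_r\ne E_k+E_l$. One term then dominates both sums, and it defines $\epsilon$, $f_1$ and $f_2$, with its sign absorbed in $f_1$. □

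We now compare three distributions of $x_T$. Each is proportional to $W(p_1p_2+\epsilon\Delta)$, where $\Delta$ tends boundedly and almost everywhere to a limit $p_1^0p_2^0D$. Let $\bar\mu_i$ be the mean of $x_i$ under the normalization of $Wp_1p_2$. The mean under such a distribution is

$$\bar\mu_i+\epsilon\,\frac{\int(x_i-\bar\mu_i)\Delta\,dW}{\int(p_1p_2+\epsilon\Delta)\,dW}=\bar\mu_i+\epsilon\,\mathrm{Cov}_Q(x_i,D)+o(\epsilon).\tag{7}$$

*The true posterior.* By (5), $D=F_1F_2$.

*Belief propagation.* Since $T$ is a tree, the beliefs in $T$ are the marginals of $Wm_{j1}m_{j2}$, and $\nu_{2j}$ is the $x_2$-marginal of $Wm_{j1}$, after normalization. The fixed point equations give $m_{j1}\propto\int M\,d\nu_{2j}$. Thus

$$m_{j1}\propto p_1+\epsilon\gamma_1,\qquad\gamma_1(x_1)=\frac{\int\Gamma(x_1,x_2)\,\nu_{2j}(dx_2)}{\int p_2\,d\nu_{2j}}.$$

The messages lie in $\mathcal M$, so $\nu_{2j}$ gives a fixed neighborhood of $z_2$ a mass that is bounded below. Hence $\gamma_1$ is bounded. It follows that $\nu_{2j}$ tends in total variation to the normalized $x_2$-marginal of $Wp_1^0$, and therefore $\gamma_1\to f_1E_QF_2$. The same argument applies to $m_{j2}$. We obtain

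$$D=F_1\,E_QF_2+F_2\,E_QF_1.\tag{8}$$

*The double cover.* The joint law of the two copies of $T$ is proportional to $W(dx)W(dx')M(x_1,x_2')M(x_1',x_2)$. Substituting (5) and integrating out $x'$ gives (8) again.

By (7), the limit in (3) is in both cases

$$\mathrm{Cov}_Q\big(x_i,\ F_1F_2-F_1E_QF_2-F_2E_QF_1\big).$$

This equals the right side of (3), because $t_i\,\partial_{y_i}E_QF=\mathrm{Cov}_Q(x_i,F)$. □

### 2.3 Proof of claim 3

Let $w(x)$ be the product of all the potentials on the tree. For a function $F$ with $wF$ bounded, define

$$u_F(y,t)=\int F(x)\,w(x)\prod_i\frac{e^{-(x_i-y_i)^2/2t_i}}{\sqrt{2\pi t_i}}\,dx.$$

This applies to $1$, $F_1$, $F_2$ and $F_1F_2$. The function $u_F$ is real-analytic in $(y,t)$ and entire in each $y_i$. It solves the heat equation $\partial_{t_i}u=\frac12\partial_{y_i}^2u$. Put $Z=u_1$ and $\Phi=\log Z$, so that $E_QF=u_F/Z$.

Fix a node $i$. We write a prime for $\partial/\partial y_i$ and a dot for $\partial/\partial t_i$, and we set

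$$\mathcal L_iA=\dot A-\tfrac12A''-\Phi'A'.$$

The heat equation gives $\mathcal L_iE_QF=0$. The product rule is

$$\mathcal L_i(AB)=A\,\mathcal L_iB+B\,\mathcal L_iA-A'B'.\tag{9}$$

Together they yield an identity familiar from nonlinear filtering and stochastic localization [7]:

$$\mathcal L_i\,\mathrm{Cov}_Q(F_1,F_2)=(E_QF_1)'\,(E_QF_2)'.\tag{10}$$

**Dependence lemma:** For every score $F$ and every node $i$ of the tree, $\partial_{y_i}E_QF$ is not identically zero in $(y,t)$.

**Proof:** We use induction, over all tree models, on the distance from $i$ to the node that carries $F$. Suppose that the derivative vanishes identically. By uniqueness of Laplace transforms, $E_Q[F\mid x_i]$ is almost everywhere constant for every observation. At distance zero this contradicts the definition of a score.

Otherwise let $k$ be the neighbor of $i$ in the direction of $F$. By (A2) there are $\xi,\xi'\in X_i$ such that $H=\psi_{ki}(\cdot,\xi')/\psi_{ki}(\cdot,\xi)$ is not constant. Conditioning on $x_i=\xi$ gives a model $Q^\xi$ on the branch that contains $k$. In this model $H$ is a score of the new single-node potential $\psi_{ki}(\cdot,\xi)$.

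The conditional mean of $F$ is continuous in $x_i$, so it takes the same value at $\xi$ and $\xi'$. This says that $\mathrm{Cov}_{Q^\xi}(F,H)=0$ for every observation. By (10), the product of $\partial_{y_k}E_{Q^\xi}F$ and $\partial_{y_k}E_{Q^\xi}H$ vanishes identically. Both factors are analytic, and by induction neither is identically zero. This is a contradiction. □

Now put $A=E_QF_1$, $B=E_QF_2$ and $K=\mathrm{Cov}_Q(F_1,F_2)$. By hypothesis and analyticity, $K$ is a function of $t$ alone. Equation (10) becomes

$$A'B'=\dot K.\tag{11}$$

By the dependence lemma, the analytic function $\dot K$ is not identically zero. This is true for every $i$, so we can fix a vector $t$ at which all the derivatives $\partial K/\partial t_i$ are nonzero.

Differentiating $\mathcal L_iA=0$ gives $\mathcal L_iA'=\Phi''A'$, and likewise for $B$. Applying $\mathcal L_i$ to (11) and using (9), we get

$$2\Phi''A'B'-A''B''=\ddot K.$$

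Equation (11) also gives $A''B''=-\dot K(A''/A')^2$. Hence, wherever $\dot K\ne0$,

$$2\left(\frac{Z'}{Z}\right)'+\left(\frac{A''}{A'}\right)^2=\frac{\ddot K}{\dot K}.\tag{12}$$

Let $t_i$ range over a small interval $I$ around its chosen value, on which $\dot K\ne0$. Fix the other parameters and let $y_i$ be complex. Then $Z$ is entire, $A'$ is meromorphic and not identically zero, and (12) holds throughout the plane. We show that $Z$ has no zeros.

*There are no simple zeros.* Suppose that $Z$ has a zero of order $N\ge1$ at $\zeta$, and let the integer $p$ be the order of $A'$ there. The coefficient of $(y_i-\zeta)^{-2}$ on the left of (12) is $p^2-2N$. The right side does not depend on $y_i$, so $p^2=2N$. Since 2 is not a square, $N\ge2$.

*Multiple zeros cannot persist under the heat equation.* Suppose that there are zeros. Among all zeros for all $t_i\in I$, choose one of least order $N$. By Rouché's theorem, for nearby $t_i$ there are $N$ zeros near it, counted with multiplicity. By minimality they form a single zero $\zeta(t_i)$ of order $N$. This is a simple zero of $Z^{(N-1)}$, so it is differentiable in $t_i$. Differentiating $Z^{(N-2)}(\zeta(t_i),t_i)=0$ gives

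$$0=\dot\zeta\,Z^{(N-1)}+\tfrac12Z^{(N)}=\tfrac12Z^{(N)}$$

at the zero. This contradicts its order being $N$.

So $Z$ has no zeros. It also satisfies $|Z|\le Ce^{(\operatorname{Im}y_i)^2/2t_i}$. As in Cramér's argument [4], Hadamard's factorization theorem now shows that $\Phi$ is a polynomial of degree at most two in $y_i$.

At our fixed $t$, this holds for each $i$ and all values of the other coordinates of $y$. Thus $\Phi$ is a polynomial in $y$. It is bounded above because $w\le1$. Restricting the integral to a bounded set shows that $\Phi\ge-C(1+|y|^2)$. Its total degree is therefore at most two.

The moment generating function of $Q$ is then the exponential of a quadratic, so $Q$ is a normal distribution. Each $x_i$ has support $X_i$, which has at least two points, so every node is continuous. Since $w$ is continuous and positive, $\log w$ is a polynomial of degree at most two. □

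### 2.4 Proof of claim 1

*(d) implies (b) and (c).* On a tree, belief propagation is exact and every double cover consists of two disjoint copies. The Gaussian case is the result of [23], and we include an argument that does not assume Gaussian messages.

Let the posterior be proportional to $\exp(-\frac12x^T\Lambda x+\eta^Tx)$. The matrix $\Lambda$ is positive definite, and

$$\Lambda_{ii}\,E[x_i\mid x_{N(i)}]=\eta_i-\sum_{k\in N(i)}\Lambda_{ik}x_k.\tag{13}$$

At a fixed point, consider the law proportional to $\theta_i(dx_i)\prod_{k\in N(i)}\psi_{ik}(x_i,x_k)\nu_{ki}(dx_k)$. Its marginals are the beliefs, and its conditional law for $x_i$ is that of $P$. Averaging (13) under this law gives $\Lambda\tilde\mu=\eta$, so $\tilde\mu=\mu$. Averaging (13) in a double cover gives the same linear system.

*(b) implies (a).* This is immediate.

*Each of (a) and (c) implies (d).* Suppose that $G$ has a cycle. We first show that every edge $e$ lies in the tree $T$ of some cut loop.

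If $e$ lies on a cycle, take a shortest cycle through $e$. It has no chords. Let $j$ be a node of this cycle that is not an end of $e$, and let $T$ consist of its other nodes.

If $e$ is a bridge, take a shortest path that begins with $e$ and ends at a node $v$ lying on a cycle. All edges of this path are bridges. Add a shortest cycle through $v$, which has no chords. The path meets the cycle only at $v$, and their nodes induce no further edges, since otherwise an edge of the path would lie on a cycle. Let $j\ne v$ be a node of the cycle, and let $T$ consist of the other nodes of the path and the cycle.

Under (a) or (c), the left side of (3) vanishes for all $i\in T$ throughout $\Omega$. By claim 3, $Q$ is Gaussian. Only one potential involves both ends of $e=(i,k)$. Hence both ends are continuous, and $\log\psi_{ik}$ is a multiple of $x_ix_k$ plus functions of single variables.

This holds for every edge, so the logarithm of the product of all potentials has the form $\sum J_{ik}x_ix_k+\sum U_i(x_i)$. Every node lies in one of the trees $T$, and the corresponding $Q$ is Gaussian. So every $U_i$ has degree at most two, which proves (d).

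Finally, suppose that (d) fails. The argument above used only observations that satisfy (4), so the error is nonzero at one of them. By continuity it is nonzero on an open set. Also (c) fails for some double cover. The means on a finite graph are real-analytic in $(y,t)$, so they differ for almost every observation. □

## 3 The sign of the error

Claim 1 allows the noise levels to vary. For a natural family of attractive models we can say more, at any single observation. Let all nodes be continuous, and take

$$\psi_{ij}=e^{-J_{ij}(x_i-x_j)^2/2},\qquad\psi_i=e^{-\phi_i(x_i)},\qquad J_{ij}>0.\tag{14}$$

This is the interpolation model simulated in [23], with an added penalty at each node. We assume that $\phi_i$ is even, convex and differentiable away from zero, and we set $\phi_i'(0)=0$. We call $\phi_i$ *light-tailed* if $\phi_i'$ is convex on $[0,\infty)$, and *heavy-tailed* if $\phi_i'$ is concave there. Quadratic penalties are both.

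**Claim 4:** In the model (14), let all $y_i\ge0$ and let the noise levels be arbitrary. The belief propagation means converge to limits $\tilde\mu_i$, and:

1. If every $\phi_i$ is light-tailed, then $\tilde\mu_i\ge\mu_i$ at every node.
2. If every $\phi_i$ is heavy-tailed, then $\tilde\mu_i\le\mu_i$ at every node.
3. In either case the inequality is strict at every node, unless $G$ is a tree, $y=0$, or every $\phi_i$ is quadratic.

Part 1 is the continuous counterpart of the Ising results in [12, 21]. Part 2 shows that their direction is not a general feature of attractive models.

The proof compares a network with a double cover and then passes to a tower of covers. The change of variables and the use of positive association follow Lebowitz [13], and the light-tailed class is that of Ellis, Monroe and Newman [8]. We use two standard results.

*Griffiths–Ginibre inequalities* [9]. In an Ising model with nonnegative couplings and fields, products of spins have nonnegative means and covariances. Changing the signs of some couplings cannot increase $|\langle\sigma_i\sigma_j\rangle|$.

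*FKG inequality* [11]. Let $p$ be a positive density on a product of intervals, with $\log p$ supermodular. Then nondecreasing functions have nonnegative covariance.

We need a strict form of the second result. Say that a nondecreasing function *responds to* a coordinate if there are values $s<s'$ such that raising that coordinate from $s$ to $s'$ strictly increases the function, whatever the other coordinates are. Say that a coordinate $v$ is *linked to* a coordinate $v'$ if, for some values $s<s'$ of $v$, the ratio $p(s',\cdot)/p(s,\cdot)$ responds to $v'$.

**Strict association lemma:** Let $p$ be as in the FKG inequality, on a product of open intervals. Let $f,g$ be nondecreasing, with $g$ bounded. Assume that $p$ and $fp$ are integrable, and remain so when any coordinates are fixed. Let $v_0,\dots,v_m$ be distinct coordinates, each linked to the next. If $f$ responds to $v_0$ and $g$ responds to $v_m$, then $\mathrm{Cov}(f,g)>0$.

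**Proof:** Write $E_s$ for expectation given $v_0=s$. For $s<s'$ the ratio $\ell=p(s',\cdot)/p(s,\cdot)$ is nondecreasing. By the FKG inequality, $E_sf$ and $E_sg$ are therefore nondecreasing in $s$, and $E_sf$ is not constant.

If $m=0$, then $E_sg$ is not constant for the same reason. If $m\ge1$, choose $s<s'$ so that $\ell$ responds to $v_1$. Induction on $m$, applied to the conditional density, gives $E_{s'}g\ge E_s[g\ell]/E_s\ell>E_sg$.

Two nonconstant nondecreasing functions of $v_0$ have positive covariance. The conditional covariance of $f$ and $g$ given $v_0$ is nonnegative. The law of total covariance completes the proof. □

**Double cover lemma:** Consider (14) on any finite graph, with $y\ge0$. Passing to a double cover does not decrease any mean in the light-tailed case, and does not increase any mean in the heavy-tailed case. Every mean changes strictly if the graph is connected, $y\ne0$, some $\phi_k$ is not quadratic, and the cover has exactly one crossed edge, which lies on a cycle.

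**Proof:** Put $h_i=y_i/t_i$, $d_i=1/t_i+\sum_jJ_{ij}$ and $V_i(x)=\phi_i(x)+d_ix^2/2$. Write the two copies of a variable as $u_i+v_i$ and $u_i-v_i$. Let $s_{ij}=-1$ on crossed edges and $s_{ij}=1$ on the others. The density on the cover is proportional to

$$\prod_ie^{-V_i(u_i+v_i)-V_i(u_i-v_i)}\ \exp\Big(2\sum_{(i,j)}J_{ij}(u_iu_j+s_{ij}v_iv_j)+2\sum_ih_iu_i\Big).$$

The first product depends only on $\alpha_i=|u_i|$ and $\beta_i=|v_i|$. Summing over the signs of $u$ gives the partition function $Y(\alpha)$ of an Ising model with couplings $2J_{ij}\alpha_i\alpha_j$ and fields $2h_i\alpha_i$. Summing over the signs of $v$ gives the partition function $Z_s(\beta)$ with couplings $2s_{ij}J_{ij}\beta_i\beta_j$ and no fields. Write $Z_+$ for the case with no crossed edges, and define

$$p(\alpha,\beta)\propto Y(\alpha)Z_+(\beta)\prod_ie^{-V_i(\alpha_i+\beta_i)-V_i(\alpha_i-\beta_i)},\qquad f=\alpha_i\langle\sigma_i\rangle_\alpha,\qquad r=\frac{Z_s(\beta)}{Z_+(\beta)}.$$

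Here $\langle\cdot\rangle_\alpha$ refers to the first Ising model. The mean of $x_i$ is $E_pf$ on the original graph and $E_p[fr]/E_pr$ on the cover. So we need the sign of $\mathrm{Cov}_p(f,r)$.

By the Griffiths–Ginibre inequalities, $f$ is nondecreasing in $\alpha$. The derivative of $\log r$ with respect to the magnitude of a coupling is $s_{ij}\langle\sigma_i\sigma_j\rangle_s-\langle\sigma_i\sigma_j\rangle_+\le0$. Thus $r$ is nonincreasing in $\beta$, and $0<r\le1$.

For $i\ne j$, the derivative $\partial_{\alpha_i}\partial_{\alpha_j}\log Y$ is $2J_{ij}\langle\sigma_i\sigma_j\rangle_\alpha$ plus a nonnegative combination of covariances of spin products, where $J_{ij}=0$ off the edges. It is nonnegative, and it is positive on edges. The same holds for $\log Z_+$.

It remains to examine the terms that couple $\alpha_i$ to $\beta_i$. The derivative of $\phi(\alpha+\beta)+\phi(\alpha-\beta)$ in $\alpha$ is

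$$\phi'(\alpha+\beta)+\phi'(\alpha-\beta)\quad(\beta\le\alpha),\qquad\phi'(\beta+\alpha)-\phi'(\beta-\alpha)\quad(\beta\ge\alpha).$$

This is nondecreasing in $\beta$ for light tails and nonincreasing for heavy tails. Hence $\log p$ is supermodular in $(\alpha,-\beta)$ in the first case and in $(\alpha,\beta)$ in the second. The FKG inequality gives $\mathrm{Cov}_p(f,r)\ge0$ and $\mathrm{Cov}_p(f,r)\le0$, respectively.

For strictness, let $(j,l)$ be the crossed edge. The graph is connected and $h\ne0$, so $\langle\sigma_i\rangle_\alpha>0$ and $f$ responds to $\alpha_i$. We also have

$$r=\frac{1-\tau}{1+\tau},\qquad\tau=\tanh(2J_{jl}\beta_j\beta_l)\,\langle\sigma_j\sigma_l\rangle,$$

where the correlation is taken in the second Ising model with the edge $(j,l)$ deleted. This correlation is positive because the edge lies on a cycle. So $r$ decreases strictly in $\beta_j$.

Along each edge the two $\alpha$ coordinates are linked, and so are the two $\beta$ coordinates. Moreover $\alpha_k$ is linked to $\beta_k$. Otherwise $\phi_k(\alpha+\beta)+\phi_k(\alpha-\beta)$ would be a function of $\alpha$ plus a function of $\beta$. The continuous function $\phi_k-\phi_k(0)$ would then satisfy the parallelogram law and be quadratic.

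We apply the strict association lemma along $\alpha_i,\dots,\alpha_k,\beta_k,\dots,\beta_j$. For light tails we take $g=r$ and reverse the order on $\beta$. For heavy tails we take $g=-r$. □

**Proof of claim 4:** Trees are exact, so assume that $G$ has a cycle. We build a tower of double covers $G=G_0,G_1,G_2,\dots$ whose girth tends to infinity, by an argument also used in [5].

Let $G_1$ have a single crossed edge, on a cycle. Suppose that a graph in the tower has girth $g$ and has $N$ cycles of length $g$. No double cover has a shorter cycle. If edges are crossed independently with probability $1/2$, the expected number of cycles of length $g$ is $N$. With no crossed edges the number is $2N$. So some cover has fewer than $N$, and repeating this step increases the girth.

By the double cover lemma, the means at successive replicas of node $i$ move monotonically in the stated direction. Outside the exceptions in part 3, the first step is strict. It remains to identify the limit, which we do by Dobrushin's coupling argument [6].

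In any $G_n$ or finite unwrapped tree, the conditional law of $x_v$ is proportional to $\exp(-V_v(x)+\eta x)$, with $\eta=h_v+\sum_kJ_{vk}x_k$. Here $d_v$ and $V_v$ are computed in that graph. This law increases stochastically with $\eta$, and its variance is at most $1/d_v$ by the Brascamp–Lieb inequality [2]. So the laws at $\eta$ and $\eta'$ can be coupled with expected distance at most $|\eta-\eta'|/d_v$.

Let $\kappa<1$ be the largest value of $\sum_kJ_{ik}/d_i$ in $G$. Comparison with the symmetric law at $\eta=0$ gives

$$E|x_v|\le\sqrt{t_v}+|y_v|+\kappa\max_kE|x_k|.$$

All first absolute moments are therefore bounded by a constant $C$, independent of $n$ and of the depth of the tree.

Suppose that two of these models agree on a ball of radius $R$. Couple their marginals on the ball so as to minimize the sum of the distances $D_v=E|x_v-x_v'|$. Resampling an interior node in both models, with the coupling above, cannot reduce this sum. Hence $D_v\le\kappa\max_{k\in N(v)}D_k$ at interior nodes. The means at the center thus differ by at most $2C\kappa^R$.

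Applied to two unwrapped trees, this bound shows that the belief propagation means converge. Applied to an unwrapped tree and to $G_n$, it shows that the means along the tower have the same limit. □

## 4 Extensions

### 4.1 Vector valued nodes

**Claim 1a:** Let $X_i=\mathbb R^{n_i}$, and let the noise at each node have an arbitrary positive definite covariance matrix. If the potentials are real-analytic and satisfy (A1) and (A2), then statements (a)–(d) of claim 1 are equivalent.

**Proof:** The low noise lemma and the proof that (d) implies the other statements are unchanged. Suppose that $G$ has a cycle and that (a) or (c) holds.

For a dense set of configurations $z$ and unit vectors $e_i$, every edge satisfies $e_i^T\nabla_i\nabla_j\log\psi_{ij}(z)\,e_j\ne0$. Restricting each $x_i$ to the line $z_i+\mathbb Re_i$ then gives a scalar model that satisfies (A1)–(A3).

Put $y_i$ on this line, give the noise variance $t_i$ along it, and let the transverse variance tend to zero. The local evidence tends weakly to that of the scalar model, with bounded second moments. So (c) passes to the scalar model. By the low noise lemma, (a) passes to it for the observations satisfying (4), and these are the only ones used in section 2.4.

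The scalar model is therefore Gaussian. This means that the third derivative of $\log(\prod\psi_{ij}\prod\psi_i)$ vanishes at $z$ in every direction $(\lambda_ie_i)_i$. By density it vanishes everywhere and in all directions. □

### 4.2 Unbounded potentials

Suppose that the potentials are positive and locally Lipschitz, with values and gradients bounded by $Ce^{C|x|^2}$. Multiplying each of them by $e^{-2C|x|^2}$ and rescaling gives (A1), without affecting (A2), (A3) or Gaussianity.

Every posterior of the new model is a posterior of the old one, with $1/t_i$ increased by $4C(\deg i+1)$ and $y_i/t_i$ unchanged. Moving functions of one variable between potentials does not change the beliefs at fixed points. So a non-Gaussian model of this kind, on a graph with a cycle, also has a fixed point with incorrect means.

## 5 Examples

*Robust priors.* The total variation, Huber, truncated quadratic and Student priors used in vision have bounded Lipschitz potentials $f(x_i-x_j)$. By claim 1, each of them gives incorrect means for some observations on every connected graph with a cycle. This remains true if only one edge has such a potential and all the others are Gaussian.

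*Power penalties.* Take $\phi_i(x)=|x|^p$ in (14), on a graph with a cycle and with nonnegative, nonzero data. By claim 4, every belief propagation mean is too small for $1\le p<2$, exact for $p=2$, and too large for $p>2$.

*A single noise level is not enough.* The converse fails if only $y$ is allowed to vary. On a ring, put $\xi_i=x_i-x_{i-1}/2$ and take the prior proportional to $\exp\sum_i(x_i^2/2-\xi_i^4)$. This model belongs to the class of section 4.2.

When all $t_i=1$, the posterior is proportional to $\prod_ie^{-\xi_i^4+\lambda_i\xi_i}$, where $\lambda$ solves $y_i=\lambda_i-\lambda_{i+1}/2$. So the $\xi_i$ are independent, and the means are the unique solution of $\mu_i=\mu_{i-1}/2+E\xi_i$.

Use these factors as edge potentials. There is a fixed point whose backward messages are constant and whose forward message into $i$ is the density of $\sum_{k\ge0}2^{-k}\xi_{i-k}$, with an independent copy used in each term. Its means solve the same equations. They are thus correct for every $y$, although the model is not Gaussian.

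## 6 Discussion

Weiss and Freeman [23] saw a common pattern in Gaussian networks and in binary networks with one loop: the estimate is right and the confidence is wrong. Our results show how far this pattern extends when the estimate is the posterior mean.

- Under our assumptions it extends to no other pairwise model with a loop. The obstruction is already present in a double cover, so no redesign of the local messages can remove it for all topologies.
- The errors in the mean and in the confidence are connected. By (3), a weak loop shifts the means by the gradient of a covariance that belief propagation neglects. Only in Gaussian models is that covariance independent of the data.
- Attraction alone does not determine the direction of the error. In the models of section 3 the tails of the prior determine it, and belief propagation gives a guaranteed upper or lower bound on every mean.

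Some cases remain open. We have not treated potentials with zeros or factors of more than two variables, and the usual reduction to pairwise form does not help because it introduces zeros. We do not know whether (A3) can be removed. Finally, claim 1 shows that some mean is wrong, while claim 4 shows, in its class, that every mean is wrong. We do not know whether correctness at a single node already forces the model to be Gaussian.
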